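\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}

\title{On the Quantization Distortion of\\ Locally Decodable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study fixed-rate quantization of a memoryless source when each reconstruction symbol must be computed from at most $t$ stored bits. These bits may be chosen adaptively and combined in any way. Neither the block length nor the encoder is restricted. We show that the least excess over the distortion-rate function is $e^{-\Theta(t)}$ in two cases: finite-alphabet sources with a finite distortion measure at an interior rate, and the Gaussian source with squared error at a positive rate. For the binary symmetric source with Hamming distortion and a fixed rate $0<R<1$, we determine the excess up to a factor $1+O(1/t)$. It equals $R\,\bar p(t/R)/\ln\frac{1-D}{D}$. Here $D$ is the Shannon distortion, and $\bar p$ is the error probability of a repetition code on the binary symmetric channel with crossover probability $D$, interpolated linearly between odd lengths. A sparse linear decoder attains this value, so for this source nonlinearity and adaptivity gain nothing to leading order.
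\end{abstract}

\section{Introduction}
The distortion-rate function $D(R)$ is reached only in a limit, and a real quantizer pays for the resources that it lacks. The best understood resource is the block length $n$. For regular memoryless sources the excess of the expected distortion has order $(\ln n)/n$~\cite{Pilc,ZYW}, and the probability of excess distortion obeys a normal approximation~\cite{KV}. Gong and Wang~\cite{GW} gave computable bounds on the expected distortion. They also observed that the excess is bounded below in terms of the error probability of the same codebook, used as a channel code on the backward test channel.

In a storage system, block length matters largely because it fixes how much must be read to recover one symbol. Independent blocks of $t$ bits give an excess of order $(\ln t)/t$. A long code can do much better with the same $t$ reads per symbol. Such locally decodable lossy codes are discussed in~\cite{MHMP,MCW}. For the binary symmetric source, sparse linear decoders approach $D(R)$ as $t$ grows~\cite{WMM}, and random nonlinear gates were studied by the cavity method in~\cite{CMZ}. Lower bounds are known for ensembles of linear decoders~\cite{DWR} and for individual ones~\cite{KU}. To our knowledge, these bounds do not determine the rate of decay even in the linear case, and no comparable converse is known for nonlinear or adaptive decoders.

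In this paper we bound the least distortion $D_t(R)$ over all decoders that read at most $t$ bits per symbol. We prove that $D_t(R)-D(R)=e^{-\Theta(t)}$ for finite-alphabet sources with a finite distortion measure at interior rates, and for the Gaussian source with squared error at positive rates.

For the binary symmetric source at a fixed rate $0<R<1$ we go further and find the asymptotic value as $t\to\infty$:
\begin{equation}\label{eq:intro}
D_t(R)-D\;\sim\;\frac{R\,\bar p(t/R)}{\ln\frac{1-D}{D}},\qquad D=D(R).
\end{equation}
The formula has a simple meaning. On average a stored bit is read by at most $t/R$ positions. On the backward channel it is therefore protected no better than by a repetition code of that length, whose error probability is $\bar p(t/R)$. Each stored bit loses this many nats, and the slope of the rate-distortion curve converts the loss into distortion. In particular, the source-channel duality of~\cite{GW} is asymptotically tight in this setting.

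The proofs combine several earlier ideas with that duality. Locally optimal codewords were counted for linear ensembles in~\cite{DWR}, and one-bit changes of the message were used for nonlinear channel codes in~\cite[Thm.~8]{MCW}. We handle adaptive decoders by random restrictions, a device from circuit complexity~\cite{FSS}. The upper bounds use soft covering~\cite{Wyner}, the second moment method as in~\cite{WMM}, and the link between dual distance and covering radius~\cite{Tiet}.

Section~\ref{sec:problem} defines the problem and states the two main theorems. Sections~\ref{sec:lower} and~\ref{sec:upper} give the general lower and upper bounds. Section~\ref{sec:bss} proves \eqref{eq:intro}, and Section~\ref{sec:concl} lists what remains open. The appendices contain standard tools and two combinatorial proofs.

\section{Background and Problem Statement}\label{sec:problem}
Let $\bX=(X_1,\dots,X_n)$ be i.i.d.\ with law $P$, and let $d(x,y)$ be the distortion measure. The quantizer stores an index $m\in\{0,1\}^k$. A \emph{$t$-local code} $\cC$ has, for each position $u\le n$, a binary decision tree of depth at most $t$. Each internal node reads one bit of $m$, and each leaf carries a reconstruction letter. We may assume that no bit is read twice on a path. The leaves reached by $m$ form the codeword $\by(m)$. Position $u$ \emph{reads bit $i$ at $m$} if $i$ lies on the path that $m$ follows in the tree of $u$. Define
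\[
D(\cC)=\frac1n\,\E\min_m\sum_{u=1}^n d\big(X_u,y_u(m)\big),\qquad
D_t(R)=\inf\{D(\cC):\ \cC\text{ is $t$-local},\ k\le nR\},
\]
where the infimum is over all $n$. By repeating a code and appending unread bits, we may assume in lower bounds that $n$ is large and $k=\lfloor nR\rfloor$.

Write $D=D(R)$. We consider two classes of sources.
\begin{itemize}
\item \emph{Finite alphabets.} Both alphabets are finite, $P(x)>0$, and $0\le d<\infty$. The rate is \emph{interior}, meaning that $\E\min_y d(X,y)<D<\min_y\E\, d(X,y)$.
\item \emph{Gaussian.} $P=\mathcal N(0,\sigma^2)$, $d(x,y)=(x-y)^2$, and $R>0$.
\end{itemize}
In both cases the optimality conditions of the rate-distortion problem~\cite{Csiszar} provide a slope $s>0$, an output law $Q$, and a function $\imath(x,y)=\jmath(x)-s\,d(x,y)$ such that
\begin{equation}\label{eq:kkt}
\E_P\,e^{\imath(X,y)}\le1\ \text{ for all }y,\qquad \E_Q\,e^{\imath(x,Y)}=1\ \text{ for all }x .
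\end{equation}
The first relation is an equality for $Q$-almost every $y$. Under the joint law $P_{XY}=e^{\imath}\,(P\times Q)$ we have $\E d=D$ and $\E\imath=R\ln2$, so $\E\jmath(X)=R\ln2+sD$.

The \emph{backward channel} $W(\cdot|y)$ is the probability law proportional to $e^{\imath(\cdot,y)}P$. For the Gaussian source it is $\mathcal N(y,D)$. For the binary symmetric source with Hamming distortion it is the binary symmetric channel BSC$(D)$, and $s=\ln\frac{1-D}D$.

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $P$, $d$ and $R$. They may change from line to line. We always take $t$ sufficiently large. The notation $o(n)$ refers to $n\to\infty$ with $t$ fixed. The binary entropy $h$ and the divergence $\KL$ are in nats.

\begin{theorem}\label{thm:general}
For a finite-alphabet source at an interior rate, and for the Gaussian source at a positive rate,
\[
e^{-Ct}\le D_t(R)-D(R)\le e^{-ct}\qquad\text{for all sufficiently large }t .
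\]
\end{theorem}

For the binary symmetric source, let $p(j)$ be the error probability of a majority vote over $j$ uses of BSC$(D)$, with ties broken by a fair coin. Thus $p(0)=1/2$. Let $\bar p$ be the function that agrees with $p$ at the odd integers and is linear between them. Extend its first segment to $[0,1]$.

\begin{theorem}\label{thm:bss}
For the binary symmetric source with Hamming distortion and any fixed $0<R<1$,
\[
D_t(R)-D=\big(1+O(1/t)\big)\,\frac{R\,\bar p(t/R)}{\ln\frac{1-D}{D}}\qquad\text{as }t\to\infty .
\]
The upper bound is attained by non-adaptive linear decoders.
\end{theorem}

Put $Z=2\sqrt{D(1-D)}$. By Appendix~\ref{app:background}, the excess in Theorem~\ref{thm:bss} has order $Z^{t/R}/\sqrt t$. The least number of reads that achieves an excess $\epsilon$ is therefore
\[
t=\frac{R}{\ln(1/Z)}\Big(\ln\frac1\epsilon-\frac12\ln\ln\frac1\epsilon\Big)+O(1).
\]

\section{A Lower Bound on Quantization Distortion}\label{sec:lower}

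\subsection{The Source-Channel Duality}
We break ties with a vector $b\in\{0,1\}^k$. Among the indices of least distortion for $\bx$, select the one for which $m\oplus b$ is lexicographically first. Let $\cO$ be the set of triples $(b,m,\bx)$ in which $m$ is the selected index. We compare two laws of $(B,M,\bX)$.
\begin{itemize}
\item Under $\mu_0$, the vector $B$ is uniform, $\bX\sim P^n$ is independent of $B$, and $M$ is the selected index. Thus $\mu_0(\cO)=1$.
\item Under $\nu$, the vectors $B$ and $M$ are uniform and independent, and $\bX\sim W^n(\cdot|\by(M))$.
\end{itemize}
The next statement is a form of the residue identity in~\cite[Cor.~3]{GW}.

\begin{theorem}\label{thm:residue}
If $k\le nR$, then $sn\,\big(D(\cC)-D\big)\ge\KL(\mu_0\|\nu)$.
\end{theorem}
\begin{proof}
On $\cO$ we have $d\mu_0/d\nu=2^kP^n(\bx)/W^n(\bx|\by(m))$. By \eqref{eq:kkt}, $\ln(W/P)\ge\imath$. Hence
\[
\KL(\mu_0\|\nu)\le k\ln2-n(R\ln2+sD)+snD(\cC)\le sn\big(D(\cC)-D\big).\qedhere
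\]
\end{proof}

\subsection{Splitting the Code into Components}
Let $\lambda=t^{-7}$. Independently of everything else, put each stored bit in a random set $S$ with probability $\lambda$. The pair $F=(S,M_{S^c})$ is called a \emph{face}.

Given a face, delete from every tree the branches that contradict $M_{S^c}$. A position \emph{reaches} a bit $i\in S$ if some remaining node of its tree reads $i$. Join two bits of $S$ if some position reaches both. The connected components of this graph are the \emph{components} of $F$.

For a component $I$, let $U(I)$ be the set of positions that reach a bit of $I$. These sets are disjoint. On the face, the letters in $U(I)$ depend only on $M_I$, and the other letters do not depend on $M_I$.

Let $\mu$ be any law with $\mu(\cO)=1$. Write $\mu_{I,F}$ and $\nu_{I,F}$ for the conditional laws of $(B_I,M_I,\bX_{U(I)})$ given $F$. Let $\varepsilon(I,F)$ be the least probability of error in estimating $M_I$ from $\bX_{U(I)}$ under $\nu_{I,F}$.

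\begin{theorem}\label{thm:split}
If $\mu(\cO)=1$, then
\[
\KL(\mu\|\nu)\ge\E_\mu\sum_{I}\KL(\mu_{I,F}\|\nu_{I,F}),\qquad
\KL(\mu_{I,F}\|\nu_{I,F})\ge\varepsilon(I,F),
\]
where the sum is over the components of $F$.
\end{theorem}
\begin{proof}
For each $S$, the chain rule shows that $\KL(\mu\|\nu)$ is at least the mean divergence conditioned on $M_{S^c}$. Under $\nu$, given $F$, the triples of different components are independent. The divergence from a product law is at least the sum of the marginal divergences. This gives the first inequality.

On $\cO$, no change of $M_I$ alone gives a better index. Given $F$, this makes $M_I$ a fixed function of $(B_I,\bX_{U(I)})$. That relation has probability one under $\mu_{I,F}$ and at most $1-\varepsilon(I,F)$ under $\nu_{I,F}$. The divergence is therefore at least $-\ln(1-\varepsilon(I,F))\ge\varepsilon(I,F)$.
\end{proof}

Call a bit \emph{light at $m$} if at most $t^3$ positions read it at $m$. There are at most $nt$ reads in total, so at most $n/t^2$ bits are not light. The next result supplies many small components. It is proved in Appendix~\ref{app:proofs}.

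\begin{theorem}\label{thm:count}
Let $k\le nR$, and fix $m$ and $g\in\{1,2\}$. Let $\cJ$ be a family of disjoint $g$-element sets of bits that are light at $m$. If $g=2$, assume that for each set some position reads both of its bits at $m$. Then the expected number of members of $\cJ$ that are components of $(S,m_{S^c})$ is at least
\[
\lambda^g\big(|\cJ|-Cn/t^3\big).
\]
\end{theorem}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:general}}
Take $\mu=\mu_0$, and let $\Lambda$ be the expected number of one-element components. Theorem~\ref{thm:count}, applied to all light bits, gives $\Lambda\ge\lambda k/2$.

Put $\phi_u=1$ for a finite alphabet and $\phi_u=y_u(M)^2$ for the Gaussian source. In the Gaussian case we may assume $D(\cC)\le\sigma^2$. Then $\E\sum_u\phi_u\le Cn$ in both cases. For a component $\{i\}$ define
\[
v_i=\E\Big[\sum_{u\in U(\{i\})}\phi_u\,\Big|\,F\Big].
\]
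The positions in $U(\{i\})$ reach no other bit of $S$, so they read $i$ at $M$. Each position reads at most $t$ bits, and $S$ is independent of $M$. Summing over the one-element components therefore gives
\begin{equation}\label{eq:energy}
\E\sum_i v_i\le\lambda t\,\E\sum_u\phi_u\le C\lambda tn .
\end{equation}

We claim that the divergence of the component $\{i\}$ is at least $c\,e^{-Cv_i}$. For a finite alphabet, let $w_0=\min W(x|y)>0$. Any test between two words on $v_i$ positions errs with probability at least $\frac12w_0^{v_i}$, and Theorem~\ref{thm:split} gives the claim.

For the Gaussian source, let $\by^0,\by^1$ be the two possible words on $U(\{i\})$. If $\mu_0(M_i=0|F)\notin[\frac14,\frac34]$, the divergence of this one bit is already at least $\ln2-h(\frac14)$. Otherwise
\[
\|\by^0-\by^1\|^2\le2\|\by^0\|^2+2\|\by^1\|^2\le8v_i .
\]
The error probability of a binary test is at least one quarter of the squared Bhattacharyya coefficient. Hence
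\[
\varepsilon(\{i\},F)\ge\tfrac14e^{-\|\by^0-\by^1\|^2/(4D)}\ge\tfrac14e^{-2v_i/D},
\]
which proves the claim.

Theorems~\ref{thm:residue} and~\ref{thm:split}, Jensen's inequality and \eqref{eq:energy} now give
\[
sn\big(D(\cC)-D\big)\ge c\,\Lambda\exp(-C\lambda tn/\Lambda)\ge c\,\lambda n\,e^{-Ct}.
\]
Since $\lambda=t^{-7}$, the lower bound follows. \qed

\section{An Upper Bound on Quantization Distortion}\label{sec:upper}

\subsection{A Random Graph}
Let $n$ be even, and let $k$ be the largest even integer not exceeding $nR$. Let $\ell$ be the largest odd integer not exceeding $nt/k$. Give each position $t$ sockets. Give each stored bit $i$ a number $\ell_i\in\{\ell,\ell+2\}$ of sockets, so that $\sum_i\ell_i=nt$. Match the two sets of sockets uniformly at random. Each position reads the bits to which it is matched.

Identify $m\in\{0,1\}^k$ with its support, and let $\omega(m)=\sum_{i\in m}\ell_i/(nt)$. Call a socket of a position \emph{marked} if it is matched to a bit of $m$. The marked sockets form a uniform subset of size $\omega nt$, where $\omega=\omega(m)$. Independent marking with probability $\omega$ produces this size with probability at least $1/(nt+1)$. Therefore
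\begin{equation}\label{eq:iid}
\text{law of the marks}\ \le\ (nt+1)\times\text{law of i.i.d.\ Bernoulli$(\omega)$ marks}.
\end{equation}
Also $|m|/k\le2\omega(m)$. For $a<1/4$ this gives
\begin{equation}\label{eq:few}
\#\{m:\omega(m)\le a\}=\#\{m:\omega(m)\ge1-a\}\le e^{kh(2a)} .
\end{equation}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:general}}
Give each position a table indexed by the values of the bits that it reads. Fill all tables independently from $Q$. Let $P_\cC=2^{-k}\sum_mW^n(\cdot|\by(m))$ be the law of $\bX$ under $\nu$. Averaged over the tables, the pairs $(X_u,y_u(M))$ are i.i.d.\ with law $P_{XY}$, independently of the graph. Write $\imath_u=\imath(X_u,y_u(M))$.

Let $\Gamma(m)$ be the set of positions that read a bit of $m$. The codeword $\by(M\oplus m)$ agrees with $\by(M)$ outside $\Gamma(m)$ and uses fresh table entries inside it. Average over these entries, using Jensen's inequality and \eqref{eq:kkt}. This gives
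\[
\E\,\KL(P_\cC\|P^n)\le\E\ln\Big(2^{-k}\sum_m e^{\sum_{u\notin\Gamma(m)}\imath_u}\Big)=\E\ln(A\Sigma_1+\Sigma_2),
\]
where, for a constant $a$ chosen below,
\[
A=2^{-k}e^{\sum_u\imath_u},\qquad
\Sigma_1=\sum_{\omega(m)\le a}e^{-\sum_{u\in\Gamma(m)}\imath_u},\qquad
\Sigma_2=2^{-k}\sum_{\omega(m)>a}e^{\sum_{u\notin\Gamma(m)}\imath_u}.
\]
Since $\Sigma_1\ge1$, the logarithm is at most $|\ln A|+\ln\Sigma_1+\ln(1+\Sigma_2)$. The first term has mean $o(n)$.

For the second term, let $\rho=\E e^{-\imath_u/2}$. We have $\rho<1$ because $R>0$. Put $c_1=(1-\rho)/2$. By \eqref{eq:iid},
\[
\E\,\rho^{|\Gamma(m)|}\le(nt+1)\big[1-(1-\rho)(1-(1-\omega)^t)\big]^n\le(nt+1)\,e^{-c_1n\min\{\omega t,1\}} .
\]
Choose $0<a<1/4$ with $Rh(2a)\le c_1$. Use $n\omega t\ge\ell|m|$, the bound \eqref{eq:few}, and the subadditivity of the square root:
\[
\E\ln\Sigma_1\le2\ln\E\sqrt{\Sigma_1}\le2\ln\Big((nt+1)\big[(1+e^{-c_1\ell})^k+1\big]\Big)\le ne^{-ct}+o(n).
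\]

For the third term, $\E e^{\imath_u}$ is finite for both classes of sources. In the Gaussian case it equals $\sigma^2/D$. By \eqref{eq:iid},
\[
\E\Sigma_2\le(nt+1)\big(1+(1-a)^t\,\E e^{\imath_u}\big)^n .
\]

Altogether $\E\,\KL(P_\cC\|P^n)\le ne^{-ct}+o(n)$. Under $\nu$, the mean distortion between $\bX$ and $\by(M)$, averaged over the code, is $D$ per letter. Couple $P_\cC$ with $P^n$ by the transportation inequalities of Appendix~\ref{app:background}. For a finite alphabet this gives
\[
\E D(\cC)\le D+(\max d)\sqrt{\E\,\KL(P_\cC\|P^n)/(2n)} .
\]
For the Gaussian source, Minkowski's inequality gives
\[
\sqrt{\E D(\cC)}\le\sqrt D+\sqrt{2\sigma^2\,\E\,\KL(P_\cC\|P^n)/n}.
\]
Letting $n\to\infty$ completes the proof. \qed

\section{Binary Symmetric Sources}\label{sec:bss}
Throughout this section the source is binary symmetric, $0<R<1$, and
\[
\pi_t=R\,\bar p(t/R).
\]
This quantity is exponentially small in $t$. Theorem~\ref{thm:bss} follows from Theorems~\ref{thm:residue}, \ref{thm:bsslower} and~\ref{thm:bssupper}.

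\subsection{Lower Bound}
An optimal index cannot be improved by flipping one bit. We show that each of these $k$ conditions has its own cost. The difficulty is that, in a nonlinear code, different bits can have nearly the same effect on the codeword and so impose nearly the same condition. Theorem~\ref{thm:split} shows that a good code has few such bits.

\begin{theorem}\label{thm:bsslower}
Let $n\ge t^2$ and $nR-2<k\le nR$. For every $t$-local code and every law $\mu$ with $\mu(\cO)=1$,
\[
\KL(\mu\|\nu)\ge(1-C/t)\,n\pi_t .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: single flips.} Fix $m$. Let $A_i$ be the set of positions at which $\by(m)$ changes when bit $i$ is flipped. Every position in $A_i$ reads $i$ at $m$. Hence each position lies in at most $t$ of these sets, and $\sum_i|A_i|\le nt$.

Under $\nu(\cdot|M=m)$, the noise $\bz=\bX\oplus\by(m)$ is i.i.d.\ Bernoulli$(D)$. The bits $\eta_i=B_i\oplus m_i$ are independent fair coins. Flipping bit $i$ gives a better index exactly on the event
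\[
E_i=\Big\{2\sum_{u\in A_i}z_u+\eta_i>|A_i|\Big\}.
\]
This event is increasing and has probability $p(|A_i|)$. On $\cO$, none of the events $E_i$ occurs.

Let $\sigma_u=1-2z_u$. Then $\E e^{-s\sigma_u/2}=Z$, and the strict form of Jensen's inequality gives
\[
\kappa:=Z^{-1/2}\,\E e^{-s\sigma_u/4}<1 .
\]
On $E_i\cap E_j$ we have $\sum_{A_i}\sigma_u+\sum_{A_j}\sigma_u\le0$. The Chernoff bound with parameter $s/4$ yields
\begin{equation}\label{eq:pair}
\PP(E_i\cap E_j)\le Z^{(|A_i|+|A_j|)/2}\,\kappa^{|A_i\triangle A_j|}.
\end{equation}

\emph{Step 2: removing twins.} Let $\tau=C_1\ln t$, with $C_1$ a large constant. Call two light bits \emph{twins} if $A_i\cap A_j\ne\emptyset$ and $|A_i\triangle A_j|<\tau$. Choose a maximal family $\cJ(m)$ of disjoint pairs of twins. Let $K(m)$ be the set of light bits that belong to none of these pairs. By maximality, $K(m)$ contains no twins.

For $i\in K(m)$, the set $A_i$ meets at most $t^4$ other sets $A_j$. By \eqref{eq:pbounds}, $Z^{|A_i|}\le Ct^{3/2}p(|A_i|)$. Now sum \eqref{eq:pair} over the distinct $i,j\in K(m)$ with $A_i\cap A_j\neq\emptyset$. The result is at most
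\[
Ct^{11/2}\kappa^\tau\sum_{i\in K(m)}p(|A_i|)\le\frac1t\sum_{i\in K(m)}p(|A_i|),
\]
provided that $C_1$ is large enough. Janson's inequality \eqref{eq:janson} then bounds $\nu(\cO|M=m)$. Since $\mu$ is supported on $\cO$, the chain rule gives
\begin{equation}\label{eq:main}
\KL(\mu\|\nu)\ge\E_\mu\big[-\ln\nu(\cO|M)\big]\ge\Big(1-\frac1t\Big)\,\E_\mu\sum_{i\in K(M)}p(|A_i|).
\end{equation}

\emph{Step 3: there are few twins.} Suppose that a pair in $\cJ(M)$ is a component $I$ of the face $F$. Then two of the four settings of $M_I$ give codewords at distance less than $\tau$. This is a property of $I$ and $F$ alone, and it implies $\varepsilon(I,F)\ge\frac14D^\tau$. Theorems~\ref{thm:split} and~\ref{thm:count} give
\[
\KL(\mu\|\nu)\ge\tfrac14D^\tau\lambda^2\big(\E_\mu|\cJ(M)|-Cn/t^3\big).
\]
If $\E_\mu|\cJ(M)|>n/t^2$, the right side is at least $nt^{-C}$. This exceeds $n\pi_t$, and the theorem follows.

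Otherwise $N:=\E_\mu|K(M)|\ge k-3n/t^2$. The function $\bar p$ is convex, decreasing, and at most $p$ on the integers. Jensen's inequality in \eqref{eq:main} gives
\[
\KL(\mu\|\nu)\ge(1-1/t)\,N\,\bar p(nt/N).
\]
Here $N=nR\,(1-O(t^{-2}))$, so $nt/N=t/R+O(1/t)$. Since $\ln\bar p$ is Lipschitz, the right side is $(1-O(1/t))\,n\pi_t$.
\end{proof}

\emph{Remark.} Let $p_e$ be the maximum-likelihood block error probability of the code on BSC$(D)$. Then $\nu(\cO)=1-p_e$. Taking $\mu=\nu(\cdot|\cO)$ in Theorem~\ref{thm:bsslower}, and using Theorem~\ref{thm:residue}, we obtain
\[
sn\big(D(\cC)-D\big)\ \ge\ \ln\frac1{1-p_e}\ \ge\ (1-C/t)\,n\pi_t .
\]
The middle term appears in the proof of~\cite[Cor.~3]{GW}. For the codes constructed next, the three quantities agree up to a factor $1+O(1/t)$.

\subsection{Upper Bound}
We use the graph of Section~\ref{sec:upper}. Each position outputs the parity of the bits that it reads. Thus $\by(m)=Gm$ for a binary matrix $G$ with at most $t$ ones in each row. Since $\bar p$ is linear on $[\ell,\ell+2]$,
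\begin{equation}\label{eq:sum}
\sum_ip(\ell_i)=k\,\bar p(nt/k)=n\pi_t+o(n).
\end{equation}

Call the graph \emph{good} if it has no multiple edges and has the following expansion property. Every set of at most $\gamma n$ vertices on either side, with $q$ sockets in total, has at least $3q/4$ neighbors that are joined to it by exactly one edge. The next statement is standard. A proof is in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:good}
With $\gamma=c/t$, the probability that the graph is good is bounded away from zero as $n\to\infty$.
\end{theorem}

For a good graph, $|Gm|\ge\frac34\ell|m|$ whenever $|m|\le\gamma n$. Moreover, every nonzero word of the dual code has weight greater than $\gamma n$.

\begin{theorem}\label{thm:bssupper}
There are $t$-local linear codes of rate at most $R$, with $n\to\infty$, whose distortion is at most $D+(1+O(t^{-2}))\,\pi_t/s$.
\end{theorem}

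\begin{proof}
Define $D_1<1/2$ by $h(D_1)=h(D)+\pi_t$. Then $D_1=D+(1+O(\pi_t))\,\pi_t/s$. Put
\[
w=\lfloor nD_1\rfloor,\qquad \Theta=2^{k-n}\binom nw=e^{n\pi_t+o(n)},\qquad \zeta=t^{-4}.
\]
Any fixed power of $\zeta$ is much larger than $\pi_t$. We count only locally optimal error patterns. We show that their translates by codewords cover almost the fraction of space that their number allows.

\emph{Step 1: locally optimal patterns.} Fix a good graph, and let
\[
\mathcal T=\{\bz:\ |\bz\oplus Gm|>|\bz|\ \text{ for all }m\text{ with }1\le|m|\le\gamma n\}.
\]
Join two bits if they share a position. The connected pieces of $m$ change disjoint sets of positions, so it suffices to impose the condition for connected $m$. Each condition is a decreasing event in $\bz$.

Let $\bz$ be i.i.d.\ Bernoulli$(D+\zeta)$. Since $\ell_i$ is odd, the condition for the single bit $i$ fails with probability $(1+O(\zeta t))\,p(\ell_i)$. For a connected set of size $j\ge2$, it fails with probability at most $[(1+O(\zeta))Z]^{3\ell j/4}$. There are at most $k(Ct^2)^{2j}$ such sets, because each is traced by a walk around a spanning tree. The failure probabilities for $j\ge2$ thus sum to $O(nt^8Z^{3\ell/2})$, which is $n\pi_t$ times a factor exponentially small in $t$.

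Harris's inequality and \eqref{eq:sum} give
\[
\PP(\bz\in\mathcal T)\ge\exp\big(-(1+O(t^{-3}))\,n\pi_t\big).
\]
By Hoeffding's inequality, $\PP(|\bz|<w)\le e^{-c\zeta^2n}$, which is negligible in comparison. Since $\mathcal T$ is a decreasing set, its density among the words of weight $j$ does not increase with $j$. Its density at weight $w$ is therefore at least $\PP(\bz\in\mathcal T)-\PP(|\bz|<w)$. For $\cE=\{\bz\in\mathcal T:|\bz|=w\}$ we obtain
\begin{equation}\label{eq:first}
a_1:=2^{k-n}|\cE|\ge\exp(-Ct^{-3}n\pi_t).
\end{equation}

\emph{Step 2: the second moment.} For uniform $\bx$, the count $\#\{m:\bx\oplus Gm\in\cE\}$ has mean $a_1$. Its second moment is
\[
2^{k-n}\sum_m|\cE\cap(\cE\oplus Gm)| .
\]
The term $m=0$ contributes $a_1$. The terms with $1\le|m|\le\gamma n$ vanish, by the definition of $\mathcal T$. If $t$ is even, $m$ and its complement give the same term, and we keep only those with $\omega(m)\le1/2$.

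Let $a_2$ be the contribution of the kept terms with $|m|>\gamma n$. By the Cauchy--Schwarz inequality, the set $\mathcal A=\bigcup_m(\cE\oplus Gm)$ has density
\begin{equation}\label{eq:alpha}
\alpha\ge\frac{a_1^2}{2(a_1+a_2)}\ge\frac14\min\{a_1,\,a_1^2/a_2\}.
\end{equation}

Say that $\bz$ \emph{passes} if every bit has fewer than half of its edges in the support of $\bz$. For a good graph, every word of $\cE$ passes. Hence
\begin{equation}\label{eq:a2}
\E\big[a_2\mathbf 1_{\rm good}\big]\le2^{k-n}\sum_m\ \sum_{|\bz|=|\bz'|=w}\PP\big(Gm=\bz\oplus\bz',\ \bz\text{ and }\bz'\text{ pass}\big),
\end{equation}
where the probability is over the unconditioned graph and $m$ ranges over the terms of $a_2$.

Under the i.i.d.\ marks of \eqref{eq:iid}, the entries of $Gm$ are i.i.d.\ Bernoulli with parameter
\[
\theta=\tfrac12\big(1-(1-2\omega)^t\big).
\]
Every $m$ in \eqref{eq:a2} has $\omega\ge c/t$, and has $\omega\le1/2$ if $t$ is even. Hence $\theta\ge c$. Put $\xi=|\omega-\frac12|$. We split the sum into three ranges.

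\emph{(i) $\omega\notin[a,1-a]$, for a small constant $a$.} Under i.i.d.\ marks, the mean weight of $\bz\oplus Gm$ is $w+\theta(n-2w)$. By Hoeffding's inequality, the weight equals $w$ with probability at most $e^{-2c_0n}$, for a constant $c_0>0$ independent of $a$. Choose $a$ so that $h(2a)\le c_0$. By \eqref{eq:few}, this range contributes at most $\Theta e^{-c_0n+o(n)}\le1$.

\emph{(ii) $\omega\in[a,1-a]$ and $\xi\ge\zeta$.} Under i.i.d.\ marks, each value of $Gm$ has probability at most $2^{-n}e^{n(2\xi)^t}$. Thus one $m$ contributes at most
\begin{equation}\label{eq:one}
2^{-k}\,\Theta^2\,(nt+1)\,e^{n(2\xi)^t}.
\end{equation}
By Hoeffding's inequality, the fraction of all $m$ having a given value of $\omega$ is at most $e^{-k\xi^2}$. Also
\[
n(2\xi)^t\le4n\xi^2(1-2a)^{t-2}\le k\xi^2/2 .
\]
This range contributes at most $\Theta^2e^{-k\zeta^2/2+o(n)}\le1$.

\emph{(iii) $\xi<\zeta$.} Here we keep the requirement that both words pass. It multiplies \eqref{eq:one} by the success probability of the following experiment.
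\begin{enumerate}
\item Draw $\bz$ and $\bz'$ independently and uniformly among the words of weight $w$.
\item Draw i.i.d.\ Bernoulli$(\omega)$ marks, conditioned at each position $u$ to have parity $z_u\oplus z_u'$. The experiment fails unless there are exactly $\omega nt$ marks.
\item Match the sockets of the bits in $m$ uniformly to the marked sockets, and the other sockets uniformly to the unmarked ones. The experiment succeeds if $\bz$ and $\bz'$ pass.
\end{enumerate}

Label each socket of position $u$ by $(z_u,z'_u)$. Let $\Pi$ be the law of two independent Bernoulli$(D)$ bits. Except with probability $e^{-c\zeta^2n}$, the joint type of $(\bz,\bz')$ is within $O(\zeta)$ of $\Pi$.

Given $\bz$ and $\bz'$, the marks at different positions are independent, and each socket is marked with probability $\frac12+O(\zeta)$. Apply Hoeffding's inequality within each of the four labels. Except with probability $e^{-c\zeta^2n}$, the label frequencies among the marked sockets, and among the unmarked ones, are within a factor $1+O(\zeta)$ of $\Pi$.

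In stage 3 the labels are drawn without replacement from these two populations. This is i.i.d.\ sampling conditioned on the two exact types, an event of probability at least $(nt+1)^{-8}$. Under i.i.d.\ sampling the stored bits behave independently. Bit $i$ makes at least one of $\bz,\bz'$ fail with probability at least
\[
(1-O(\zeta))^{\ell_i}\big(2p(\ell_i)-p(\ell_i)^2\big).
\]
By \eqref{eq:sum}, the success probability is at most
\[
2e^{-c\zeta^2n}+\exp\big(-2(1-O(t^{-3}))\,n\pi_t\big).
\]
Now $\Theta^2=e^{2n\pi_t+o(n)}$, and $(2\zeta)^t$ is much smaller than $t^{-3}\pi_t$. This range therefore contributes at most $\exp(Ct^{-3}n\pi_t)$.

Combine the three ranges with Theorem~\ref{thm:good}. For large $n$, some good graph has $a_2\le\exp(Ct^{-3}n\pi_t)$. For this graph, \eqref{eq:first} and \eqref{eq:alpha} give
\[
\alpha\ge e^{-\delta n},\qquad\delta=Ct^{-3}\pi_t .
\]

\emph{Step 3: covering almost every source word.} Put $\beta=2\delta/\gamma=O(\pi_t/t^2)$. Let $\mathcal B$ be the set of words at distance greater than $2\beta n$ from $\mathcal A$, and let $\alpha'$ be its density. Let $\mathbf N$ be i.i.d.\ Bernoulli$(\beta)$ and independent of the uniform word $\bX$.

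The set $\mathcal A$ is invariant under adding codewords, so its Fourier transform is supported on the dual code. Adding $\mathbf N$ multiplies each nonconstant coefficient by at most $(1-2\beta)^{\gamma n}$. Parseval's identity and the Chernoff bound give
\[
\alpha\alpha'-(1-2\beta)^{\gamma n}\le\PP(\bX\in\mathcal B,\ \bX\oplus\mathbf N\in\mathcal A)\le\PP(|\mathbf N|>2\beta n)\le e^{-\beta n/3}.
\]
Since $\gamma\le1/3$, it follows that $\alpha'\le2e^{-\delta n}\to0$. Every word outside $\mathcal B$ is within distance $w+2\beta n$ of a codeword. Hence $D(\cC)\le D_1+2\beta+o(1)$, which is the stated bound.
\end{proof}

\subsection{A Numerical Example}
Take $R=1/2$. Then $D\approx0.110$ and $Z^2\approx0.392$. For large $t$, each additional read divides the excess distortion by about $2.55$.

Here the mean number of positions per stored bit is the even number $2t$. The construction above gives half of the bits degree $2t-1$ and the other half degree $2t+1$. This choice matters, because $p(2t)=p(2t-1)$. Consider instead a $t$-local linear code in which every column of $G$ has weight $2t$. The proof of Theorem~\ref{thm:bsslower}, stopped at \eqref{eq:main}, shows that its excess is larger than the optimum by an asymptotic factor of at least $2/(1+Z^2)\approx1.44$.

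\section{Conclusions}\label{sec:concl}
For the finite-alphabet and Gaussian sources of Section~\ref{sec:problem}, limiting the decoder to $t$ reads per symbol costs $e^{-\Theta(t)}$ in distortion. For the binary symmetric source we found this cost up to a factor $1+O(1/t)$, over all nonlinear and adaptive decoders.

We obtained the leading term only for that source. For the binary non-symmetric and Gaussian sources, the two exponents in Theorem~\ref{thm:general} are not shown to agree. Our encoders use exhaustive search, and we do not know whether an efficient encoder can attain \eqref{eq:intro}. Finally, the results concern a limit on reads. They do not give the single-curve approximation at a fixed block length that is asked for in~\cite{GW}.

\appendices
\section{Background Knowledge}\label{app:background}

\subsection{Majority Votes}
Fix $0<D<1/2$. For $j\ge1$, conditioning on the first $2j-1$ votes gives
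\[
p(2j)=p(2j-1),\qquad p(2j-1)-p(2j+1)=(1-2D)\binom{2j-1}{j}\big(D(1-D)\big)^j .
\]
The ratio of consecutive differences is less than $Z^2<1$ and tends to $Z^2$. Hence $\bar p$ is convex and decreasing. It is at most $p$ on the positive integers, and $\bar p(0)\le D+(1-2D)/8\le p(0)$.

The terms of the binomial tail decrease geometrically, so Stirling's formula gives
\begin{equation}\label{eq:pbounds}
c\,\frac{Z^j}{\sqrt{j+1}}\le p(j)\le C\,\frac{Z^j}{\sqrt{j+1}}\qquad(j\ge0).
\end{equation}
In particular, $\ln\bar p$ is Lipschitz on $[0,\infty)$.

\subsection{Correlation Inequalities}
Let $E_1,\dots,E_N$ be increasing events in finitely many independent bits, each determined by a specified set of bits. Write $i\sim j$ if $i\ne j$ and their sets intersect. Harris's inequality~\cite{Harris} and Janson's inequality for increasing events~\cite{RW} give
\begin{equation}\label{eq:janson}
\prod_i\big(1-\PP(E_i)\big)\le\PP\Big(\bigcap_iE_i^c\Big)\le\exp\Big(-\sum_i\PP(E_i)+\sum_i\sum_{j\sim i}\PP(E_i\cap E_j)\Big).
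\end{equation}

\subsection{Transportation Inequalities}
Let $P'$ be a law on $n$-tuples. For a finite alphabet, $P'$ and $P^n$ have a coupling with mean Hamming distance at most $\sqrt{n\,\KL(P'\|P^n)/2}$~\cite{Marton}. For $P=\mathcal N(0,\sigma^2)$, they have a coupling with mean squared Euclidean distance at most $2\sigma^2\,\KL(P'\|P^n)$~\cite{Talagrand}.

\section{Proof of Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:count}}
Each $I\in\cJ$ is contained in $S$ with probability $\lambda^g$. Let $U_0$ be the set of positions that read a bit of $I$ at $m$, so that $|U_0|\le2t^3$. If $I\subseteq S$ is not a component, then one of the following two events occurs.

\emph{A position in $U_0$ reaches a bit of $S\setminus I$.} Let $V$ be the set of bits read by $U_0$ at the $2^g$ indices that agree with $m$ outside $I$. Then $|V|\le8t^4$. On any remaining path, the first node that reads a bit of $S\setminus I$ reads a bit of $V$. The probability that $I\subseteq S$ and this event occurs is therefore at most $8t^4\lambda^{g+1}$.

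\emph{A position $u\notin U_0$ reaches a bit of $I$.} Then the tree of $u$ has a node that reads a bit of $I$, and whose root path disagrees with $m$ at $j\ge1$ bits. All these bits must lie in $S$. The first of them is read by $u$ at $m$, so it is not in $I$. Together with $I$, at least $\max\{g+1,j+1\}$ specified bits must lie in $S$.

A tree has at most $t^{j+1}$ internal nodes with $j$ disagreements. The bit read by a node belongs to at most one member of $\cJ$. Hence the expected number of sets $I\subseteq S$ lost through the second event is at most
\[
n\sum_{j\ge1}t^{j+1}\lambda^{\max\{g+1,j+1\}}\le3nt^3\lambda^{g+1}.
\]

Since $|\cJ|\le k\le nR$ and $\lambda=t^{-7}$, the two losses total at most $C\lambda^gn/t^3$. \qed

\subsection{Proof of Theorem~\ref{thm:good}}
For fixed $t$ the degrees are bounded. The probability of having no multiple edge is then bounded away from zero~\cite{Janson}. It remains to show that the expansion property holds with probability tending to one.

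All degrees lie between $c_2t$ and $C_2t$, for positive constants $c_2$ and $C_2$. Fix a set of $j\le\gamma n$ vertices on one side, with $q$ sockets, and match these sockets one at a time. Call a step a \emph{collision} if it lands on a vertex that has already been hit. Given the past, a collision has probability at most
\[
\frac{qC_2t}{nt-q}\le\frac{2C_2^2jt}{n}.
\]
The probability of at least $q/8$ collisions is therefore at most $x^{q/8}$, where $x=2^9C_2^2jt/n$. Choose $\gamma=c/t$ so that $x\le1/2$ for all $j\le\gamma n$.

Each side has at most $(en/j)^j=(Ct/x)^j$ sets of size $j$. For large $t$, the probability that one of them has $q/8$ or more collisions is at most
\[
\big(Ct\,x^{c_2t/8-1}\big)^j\le x^j .
\]
The sum of these bounds over $j\le\gamma n$ tends to zero as $n\to\infty$, by dominated convergence. Finally, fewer than $q/8$ collisions leave at least $3q/4$ vertices that are hit exactly once. \qed

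\end{document}
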